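# Worst-Case Covariance Inflation from Hard Label Assignment Under Mixture Noise Preview

Claude

*Autonomous unpublished manuscript*

**Abstract**—This letter studies covariance steering of a discrete-time linear system whose previewed disturbances are independent Gaussian mixtures with at most $M$ components. A recent synthesis indexes its policy by the hidden component label and substitutes the most probable label at runtime. For every system with invertible state matrices and nonzero final input and noise matrices, we show that the target covariance must then be enlarged by a worst-case factor $(1+o(1))(2M)^{2/3}/e$ as $M\to\infty$. The lower bound holds at arbitrarily small mislabel rates, for all controllers that see the current disturbance only through that label. A redesigned affine policy attains the upper bound. Without redesign, the worst case over systems and policies with label-independent gains lies between $M-1$ and $M$. Finally, a convex program yields a different deterministic label that reproduces the designed means, covariances, and cost exactly.

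## I. Introduction

This letter concerns the loss from estimating disturbance labels when a linear system is steered under previewed Gaussian mixture model (GMM) noise. Sivaramakrishnan, Pilipovsky, and Phillips [1] synthesize an affine policy indexed by the mixture component of the current disturbance. That component is hidden, so they run the policy on its maximum a posteriori (MAP) estimate. They express the resulting errors through moments of the perturbed closed loop [1, Prop. 2] and find them small in an example. We ask how large the loss can be, and how much of it a better controller could recover.

Covariance steering has a lossless convex formulation [2], with extensions to GMM endpoints in [3], [4]. Reachable covariances are characterized without preview in [5], and a necessary condition under preview of the true label is given in [1, Prop. 3]. In statistics, hard assignment underlies classification EM [6] and is known to bias parameter estimates [7]. It has been analyzed through an entropy decomposition [8], for pure noise [9], and at low signal-to-noise ratio [10]. These works concern fitting a mixture. We know of no earlier sharp bound on the covariance that the MAP label leaves unexplained in a known mixture.

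*Our main contribution is to determine the worst-case inflation of the attainable terminal covariance under MAP labels as $(1+o(1))(2M)^{2/3}/e$, whatever the dimension and horizon.* This holds for independent disturbances and every system satisfying Assumption 2 below. The lower bound covers nonlinear and randomized controllers, provided that they see the current disturbance only through its MAP label. We also bound the inflation through the mislabel rate and a covariance ratio, with the correct order when $M\ge4$ and the allowed ratio is at least two. Lastly, we show that the unmodified policy of [1] can lose a factor approaching $M-1$, and that a different deterministic assignment rule removes the loss.

## II. Preliminaries and Problem Formulation

### A. Notation

We write $[M]:=\{1,\dots,M\}$, $\succeq$ for the Loewner order, and $\dagger$ for the pseudoinverse. Random vectors are bold. The law $\mathcal N(\mu,\Sigma)$ has density $\mathcal N(\cdot\,;\mu,\Sigma)$, and $Z\sim\mathcal N(0,1)$. Logarithms are natural.

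**Definition 1 (Hard assignment).** Let $\mathbf w\in\mathbb R^p$ be a GMM with label $J$, weights $\alpha_l>0$, means $\mu_l$, and covariances $\Sigma_l\succ0$. Set $f_l:=\alpha_l\mathcal N(\cdot\,;\mu_l,\Sigma_l)$. The MAP label is
$$J^{\mathrm m}:=\arg\max_l f_l(\mathbf w),\tag{1}$$
with ties going to the smallest index. The mislabel rate is $\mathbb P(J^{\mathrm m}\ne J)$. The covariances left unexplained by the two labels are
$$\bar\Sigma:=\mathbb E[\operatorname{Cov}(\mathbf w\mid J)]=\sum_l\alpha_l\Sigma_l,\qquad \Sigma^{\mathrm m}:=\mathbb E[\operatorname{Cov}(\mathbf w\mid J^{\mathrm m})],$$
and $\psi(\mathbf w):=\min\{s\ge1:\Sigma^{\mathrm m}\preceq s\bar\Sigma\}$.

### B. Problem Statement

The system is
$$\mathbf x_{k+1}=A_k\mathbf x_k+B_k\mathbf u_k+G_k\mathbf w_k,\qquad k=0,\dots,T-1,\tag{2}$$
with $\mathbf x_k\in\mathbb R^n$, $\mathbf x_0\sim\mathcal N(\mu^0,\Sigma^0)$, and $\Sigma^0\succ0$. For GMM endpoints, our results apply conditionally on the pair of boundary components when that pair is drawn once at $k=0$, as in [1], [3].

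**Assumption 1.** Each $\mathbf w_k$ is a GMM with label $J_k$ and at most $M$ components. The state $\mathbf x_0$ and the pairs $(J_k,\mathbf w_k)$ form an independent family.

**Assumption 2.** Every $A_k$ is invertible, $B_{T-1}\ne0$, and $G_{T-1}\ne0$.

Only the lower bounds use Assumption 2. It holds for every system admitted in [1] whose last input acts on the state.

An *oracle policy* is a policy of the form synthesized in [1],
$$\mathbf u_k=K_k(J_k)(\mathbf x_k-\mu_{\mathbf x_k})+v_k+\tilde v_k(J_k),\qquad \mathbb E[\tilde v_k(J_k)]=0,\tag{3}$$
where $\mu_{\mathbf x_k}=\mathbb E[\mathbf x_k]$. A *hard-label policy* is any sequence of square-integrable inputs in which $\mathbf u_k$ is a measurable function of $\mathbf x_0$, the past $(J_t,\mathbf w_t)_{t<k}$, the label $J^{\mathrm m}_k$, and an independent random seed. Given references $x_{d,k}$ and weights $Q_k,R_k\succ0$, the cost of a policy is
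$$C(\pi)=\sum_{k=0}^{T-1}\mathbb E\big[(\mathbf x_k-x_{d,k})^\top Q_k(\mathbf x_k-x_{d,k})+\mathbf u_k^\top R_k\mathbf u_k\big].$$

The *inflation factor* $\eta$ is the infimum of all $s\ge1$ with the following property. Whenever an oracle policy attains terminal mean $\mu^f$ and covariance $\Sigma^f\succ0$, some hard-label policy attains mean $\mu^f$ and $\operatorname{Cov}(\mathbf x_T)\preceq s\Sigma^f$.

**Problem 1.** For a given system (2), determine the supremum $\eta^\star(M)$ of $\eta$ over all disturbances satisfying Assumption 1.

## III. Attainable Terminal Covariances Under Hard Assignment of Previewed Noise

### A. Reduction to a Single Disturbance

We first relate $\eta$ to the quantity $\psi$ of Definition 1.

**Proposition 1.** Let Assumption 1 hold and set $\psi:=\max_k\psi(\mathbf w_k)$.

(a) For every oracle policy $\pi$, there is an affine policy indexed by $J^{\mathrm m}_k$ with the same state and input means, and with state and input covariances at most $\psi$ times those of $\pi$. Its cost is at most $\psi C(\pi)$, and $\eta\le\psi$.

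(b) Let Assumption 2 also hold, and let $y$ satisfy $B_{T-1}^\top y\ne0$ and $z:=G_{T-1}^\top y\ne0$. Then $\eta\ge z^\top\Sigma^{\mathrm m}z/z^\top\bar\Sigma z$, where both matrices refer to $\mathbf w_{T-1}$.

*Proof.* (a) Let $\bar K_k:=\mathbb E[K_k(J_k)]$ and $\boldsymbol\xi_k:=(K_k(J_k)-\bar K_k)(\mathbf x_k-\mu_{\mathbf x_k})$. Up to a constant, the vector $\mathbf X$ of all states and inputs equals
$$H\mathbf x_0+\sum_kH_k\begin{bmatrix}\mathbf w_k\\ \tilde v_k(J_k)+\boldsymbol\xi_k\end{bmatrix},\tag{4}$$
where $H$ and $H_k$ depend only on the system and the averaged gains.

The vector $\boldsymbol\xi_k$ has zero mean given $\mathbf x_0$ and $(J_t,\mathbf w_t)_{t\ne k}$. It also has zero mean given $(J_k,\mathbf w_k)$. It is therefore uncorrelated with $\mathbf x_0$ and with every $(\mathbf w_t,\tilde v_t(J_t))$. Writing $\Gamma_k$ for the joint covariance of $(\mathbf w_k,\tilde v_k(J_k))$, we obtain
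$$\operatorname{Cov}(\mathbf X)\succeq H\Sigma^0H^\top+\sum_kH_k\Gamma_kH_k^\top,\tag{5}$$
with equality for label-independent gains.

Fix $k$ and drop it from the notation. The law of total variance gives $\Gamma\succeq\operatorname{blkdiag}(\bar\Sigma,0)$, so $S:=\psi\Gamma-\operatorname{blkdiag}(\Sigma^{\mathrm m},0)\succeq0$. Its upper-left block satisfies
$$S_{11}\succeq\operatorname{Cov}(\mathbf w)-\Sigma^{\mathrm m}=\operatorname{Cov}(\mathbb E[\mathbf w\mid J^{\mathrm m}])=:D.$$
Let $F:=S_{21}S_{11}^\dagger$ and $P:=[I\ \ F^\top]^\top$. By the Schur complement, $S\succeq PS_{11}P^\top\succeq PDP^\top$.

Define $\tilde v'(J^{\mathrm m}):=F(\mathbb E[\mathbf w\mid J^{\mathrm m}]-\mathbb E[\mathbf w])$. The joint covariance of $(\mathbf w,\tilde v'(J^{\mathrm m}))$ is
$$\operatorname{blkdiag}(\Sigma^{\mathrm m},0)+PDP^\top\preceq\psi\Gamma.$$
The policy $\mathbf u_k=\bar K_k(\mathbf x_k-\mu_{\mathbf x_k})+v_k+\tilde v'_k(J^{\mathrm m}_k)$ has the same mean recursion as $\pi$. By (4) and (5), its trajectory covariance is at most $\psi\operatorname{Cov}(\mathbf X)$. The mean part of the cost is unchanged, and the covariance part grows by at most the factor $\psi$.

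(b) Drop the index $T-1$. Under a hard-label policy, $A\mathbf x+B\mathbf u$ is a function of $J^{\mathrm m}$ and of variables independent of $\mathbf w$. Conditioning on these gives $\operatorname{Var}(y^\top\mathbf x_T)\ge z^\top\Sigma^{\mathrm m}z$.

Choose $b$ with $y^\top Bb=1$, and let $\theta\in(0,1)$. Consider the oracle policy that applies no input before the last step and then applies
$$\mathbf u=-\theta\,by^\top A(\mathbf x-\mu_{\mathbf x})-bz^\top(\mu_J-\mathbb E[\mathbf w]).$$
All its closed-loop matrices, including $(I-\theta Bby^\top)A$, are invertible, so $\Sigma^f\succ0$. Moreover,
$$y^\top\Sigma^fy=(1-\theta)^2\operatorname{Var}(y^\top A\mathbf x)+z^\top\bar\Sigma z.$$
Letting $\theta\to1$ proves the claim. ∎

The vectors $y$ in (b) are dense, since they need only avoid two proper subspaces. Hence $\eta=\psi$ under both assumptions if the mixture is time-invariant and $G_{T-1}$ has full column rank.

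Any scalar GMM can also be placed in any system satisfying Assumption 2. Take it as the coordinate $z^\top\mathbf w_k$, and let $p-1$ complementary coordinates be independent standard Gaussians under every label. This leaves (1) unchanged, so scalar examples suffice for lower bounds.

### B. A Mixture Whose MAP Label Carries No Information

Take an integer $N\ge1$, $a\in(0,1)$, and $c>0$, and set
$$\beta:=a\exp\Big(-\frac{c^2}{2(1-a^2)}\Big),\qquad \omega:=2N\beta.\tag{6}$$
Consider one *wide* component $\mathcal N(0,1)$ of weight $1/(1+\omega)$ and $2N$ *narrow* components, each of weight $\beta/(1+\omega)$. Half of the narrow components are $\mathcal N(c,a^2)$ and half are $\mathcal N(-c,a^2)$. Completing the square gives
$$\frac{\beta\,\mathcal N(w;\pm c,a^2)}{\mathcal N(w;0,1)}=\exp\Big[-\frac{1-a^2}{2a^2}\Big(w\mp\frac{c}{1-a^2}\Big)^2\Big]\le1.\tag{7}$$
Thus (1) returns the wide label almost surely, even when the narrow components together hold nearly all the mass. It follows that $\Sigma^{\mathrm m}=\operatorname{Var}(\mathbf w)$ and
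$$\bar\Sigma=\frac{1+\omega a^2}{1+\omega},\qquad \psi=1+\frac{\omega c^2}{1+\omega a^2}.\tag{8}$$

To make mislabels rare, multiply all weights by $\lambda\in(0,1)$ and add a *calm* component $\mathcal N(0,\delta^2)$ of weight $1-\lambda$. As $\delta\to0$, the calm label wins on a symmetric interval that shrinks to zero. The wide label wins almost everywhere else, with conditional mean zero by symmetry. The new $\Sigma^{\mathrm m}$ therefore has lower limit at least $\lambda$ times the old one, while the new $\bar\Sigma$ tends to $\lambda$ times the old one.

Since (1) minimizes the mislabel rate, it errs no more often than the rule that answers calm for $|w|\le\sqrt\delta$ and wide otherwise. Consequently,
$$\liminf_{\delta\to0}\psi\ge1+\frac{\omega c^2}{1+\omega a^2},\qquad \limsup_{\delta\to0}\mathbb P(J^{\mathrm m}\ne J)\le\frac{\lambda\omega}{1+\omega}.\tag{9}$$

**Proposition 2.** Let Assumption 2 hold and $M\ge6$. Then $\eta^\star(M)\ge(2M-6)^{2/3}/e$. For any $\varepsilon>0$, this remains true when the disturbances are restricted to mislabel rate at most $\varepsilon$.

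*Proof.* Take $N=\lfloor M/2\rfloor-1$, $a^2=e(4N)^{-2/3}<1$, and $c^2=3(1-a^2)$. Then $\beta=ae^{-3/2}$ and $\omega a^2=1/2$, so (8) gives
$$\psi=a^{-2}=(4N)^{2/3}/e\ge(2M-6)^{2/3}/e.\tag{10}$$
Add the calm component with $\lambda<\min(\varepsilon,1)$, and apply (9) and Proposition 1(b). ∎

Repeated components are not essential to the exponent. Fix $\Delta>0$ and append $2N$ independent coordinates. Let them be standard Gaussian under every label, except that the $l$th is $\mathcal N(\Delta,1/2)$ under the $l$th narrow label. The means are now at least $\Delta$ apart, and all covariances are at most $I$. By (7), the wide label still wins if $\beta$ is multiplied by $\vartheta:=e^{-\Delta^2}/\sqrt2$. For large $N$, the same calculation gives $\psi\ge(4\vartheta N)^{2/3}/e$.

### C. Matching Upper Bound

We now show that no mixture, in any dimension, is asymptotically worse than (10). Fix $z$ with $z^\top\bar\Sigma z=1$, and set
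$$\sigma_l^2:=z^\top\Sigma_lz,\qquad \nu_l:=\alpha_l\sigma_l^2,\qquad r_l(w):=z^\top(w-\mu_l).$$
Then $\sum_l\nu_l=1$, and $\sum_l\nu_l^{1/3}\le M^{2/3}$ by Hölder's inequality. Let $\mathcal C_j$ be the set on which (1) returns $j$, so that $f_l\le f_j$ on $\mathcal C_j$. The conditional mean minimizes squared error, so
$$z^\top\Sigma^{\mathrm m}z\le\mathbb E[r_{J^{\mathrm m}}^2]=\sum_{l,j}I_{lj},\qquad I_{lj}:=\int_{\mathcal C_j}r_j^2f_l.\tag{11}$$
We need two estimates. The first adapts the Hölder argument behind the Panter–Dite quantization formula [11].

**Proposition 3.** For every GMM with at most $M$ components, every $L\ge0$, all labels $l,j$, and $q\in\{2,3\}$,
$$\mathbb E\big[r_{J^{\mathrm m}}^2\,\mathbf 1\{|r_{J^{\mathrm m}}|>L\sigma_{J^{\mathrm m}}\}\big]\le4M^{2/3}e^{-L^2/6},\tag{12}$$
$$\int_{\{f_l\le f_j\}}|r_j|^qf_l\le\alpha_j\frac{\sigma_l}{\sigma_j}\Big(\sqrt{q/e}\,\sigma_j+2\sigma_l\Big)^q.\tag{13}$$

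*Proof.* For (12), fix $l$ and let $g(w):=\mathcal N(r_l(w);0,3\sigma_l^2)$ and $\mathcal E_j:=\{|r_j|>L\sigma_j\}$. Since $\mathbb E[e^{Z^2/3}]=\sqrt3$, we have $\int g^{-2}f_l=6\sqrt3\,\pi\nu_l$. Since $g$ is a probability density in the scalar $z^\top w$,
$$\int_{\mathcal E_j}|r_j|^3gf_j\le\frac{\nu_j}{\sqrt{2\pi}}\sup_{t>L}t^3e^{-t^2/2}\le\frac{\nu_j}{\sqrt{2\pi}}(6/e)^{3/2}e^{-L^2/4}.$$
Hölder's inequality, followed by $f_l\le f_j$ on $\mathcal C_j$, yields
$$\sum_j\int_{\mathcal C_j\cap\mathcal E_j}r_j^2f_l\le\Big(\int g^{-2}f_l\Big)^{1/3}\Big(\sum_j\int_{\mathcal E_j}|r_j|^3gf_j\Big)^{2/3}\le\frac{6\sqrt3}{e}\,\nu_l^{1/3}e^{-L^2/6}.$$
Summing over $l$ gives (12), because $6\sqrt3/e<4$.

For (13), choose affine coordinates $(r,y)$ in which $r=r_j(w)$ and $y\in\mathbb R^{p-1}$ is independent of $r$ under component $j$. Both densities acquire the same Jacobian, and $f_j(r,y)=\alpha_j\mathcal N(r;0,\sigma_j^2)h(y)$ for a probability density $h$. For fixed $y$, the function $f_l(\cdot,y)$ is a multiple of a Gaussian density with some center $c$. Its variance $a^2$ is a conditional variance of $r$ under component $l$, so $a\le\sigma_l$.

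Let $r_+$ be the smallest $r\ge c$ with $f_l(r,y)\le f_j(r,y)$. If there is none, the half-line $r\ge c$ contributes nothing. Otherwise $f_l(r_++t,y)\le f_j(r_+,y)e^{-t^2/(2a^2)}$ for $t\ge0$, and the half-line contributes at most
$$\alpha_jh(y)\frac{a}{2\sigma_j}\,e^{-r_+^2/(2\sigma_j^2)}\,\mathbb E\big[(|r_+|+a|Z|)^q\big].$$
We have $|r_+|e^{-r_+^2/(2q\sigma_j^2)}\le\sqrt{q/e}\,\sigma_j$ and $(\mathbb E|Z|^q)^{1/q}<2$. By Minkowski's inequality, the contribution is at most $h(y)/2$ times the right side of (13). The same holds for $r\le c$. Integrating over $y$ completes the proof. ∎

Taking $L=0$ in (12) already gives $\psi\le4M^{2/3}$ for every $M$. For the sharp constant we must account for mixtures with many scales, in which a component is narrow relative to some components and wide relative to others. We separate the scales by the shifted-grid technique of [12].

**Proposition 4.** Every GMM with at most $M$ components satisfies
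$$\psi\le\Big(1+O\Big(\frac{\log\log M}{\log M}\Big)\Big)\frac{(2M)^{2/3}}{e}\tag{14}$$
as $M\to\infty$, with an absolute implied constant. Hence $\eta^\star(M)=(1+o(1))(2M)^{2/3}/e$, uniformly over the systems satisfying Assumption 2.

*Proof.* Let $M$ be large, and set
$$\Lambda:=\log M,\qquad L^2:=6\log\Lambda,\qquad s_l:=\sigma_l\nu_l^{-1/3}.$$
Then $s_l\ge\sigma_l$ and $\alpha_ls_l^2=\nu_l^{1/3}$. We first bound three groups of terms in (11).

1. If $\sigma_j>\Lambda s_l$, then (13) with $q=2$ gives $I_{lj}\le9\nu_j\sigma_l/\sigma_j\le9\nu_j\nu_l^{1/3}/\Lambda$. These terms total at most $9M^{2/3}/\Lambda$.

2. If $\sigma_j<s_l/\Lambda$, split the integral at $|r_j|=L\sigma_j$. By (12), the outer parts total at most $4M^{2/3}/\Lambda$. The sets $\mathcal C_j$ are disjoint, so the inner parts total at most $\sum_l\alpha_lL^2s_l^2/\Lambda^2\le L^2M^{2/3}/\Lambda^2$.

3. If $\sigma_j\le\Lambda s_l$ and $\nu_l>M^{-1/2}$, then $\nu_l^{1/3}\le M^{1/3}\nu_l$. The same split bounds these terms by $4M^{2/3}/\Lambda+L^2\Lambda^2M^{1/3}$.

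Each total is $O(M^{2/3}/\Lambda)$. In the remaining terms, $\nu_l\le M^{-1/2}$ and $\log\sigma_j$ lies in the window
$$W_l:=[\log s_l-\log\Lambda,\ \log s_l+\log\Lambda].$$
For these terms $\sigma_l/\sigma_j\le\Lambda M^{-1/6}$. Put $\gamma:=\sqrt{3/e}+2\Lambda M^{-1/6}$. With all sums over $\{j:\log\sigma_j\in W_l\}$, Hölder's inequality and (13) with $q=3$ give
$$\sum_jI_{lj}\le\alpha_l^{1/3}\Big(\sum_j\int_{\mathcal C_j}|r_j|^3f_l\Big)^{2/3}\le\gamma^2\nu_l^{1/3}\Big(\sum_j\nu_j\Big)^{2/3}.\tag{15}$$

Partition the real line into half-open bins of length $\Lambda/6$, with a uniformly random offset. A given window meets more than one bin with probability at most $12\log\Lambda/\Lambda$. We may therefore fix an offset for which the labels $l$ with such windows contribute at most $12\gamma^2M^{2/3}\log\Lambda/\Lambda$ through (15).

For every other remaining $l$, the window lies in one bin. That bin is strictly to the right of the bin containing $\log\sigma_l$, because $\log s_l-\log\sigma_l\ge\Lambda/6$. Number the bins from right to left, and let $U_b$ be the sum of $\nu_j$ over the labels with $\log\sigma_j$ in bin $b$. Summing (15) over these $l$ and applying Hölder's inequality bounds their contribution by
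$$\gamma^2M^{2/3}\Big(\sum_bU_b\max_{b'<b}U_{b'}^2\Big)^{1/3},\tag{16}$$
where an empty maximum is zero.

For any finite nonnegative sequence $(U_b)$ with sum $V$ and maximum $X$, the sum in (16) is at most $X^2(V-X)$. To prove this by induction, append a term $U$. The sum in (16) grows by $UX^2$. If $U\le X$, the bound grows by the same amount. If $U>X$, the new bound is $U^2V\ge X^2(V-X)+UX^2$.

Here $V=1$, and $X^2(1-X)\le4/27$. Since $(3/e)(4/27)^{1/3}=2^{2/3}/e$ and $z$ was arbitrary, (14) follows. Propositions 1(a) and 2 give the statement on $\eta^\star(M)$. ∎

For time-invariant data, the first inequality of [1, Prop. 3] is $\Sigma^f\succeq G\bar\Sigma G^\top$. The conditioning argument in Proposition 1(b) shows that hard-label policies face the floor $G\Sigma^{\mathrm m}G^\top$. Proposition 4 gives the asymptotically largest factor by which the second floor can exceed the first.

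### D. Dependence on the Mislabel Rate

By Proposition 2, a small mislabel rate alone does not reduce the worst case to leading order. It does once the component covariances are bounded relative to their average.

**Proposition 5.** Let $\varepsilon\in(0,1]$, $\kappa\ge1$, and $\tau:=\min(\varepsilon\kappa,M^{2/3})$. Consider disturbances satisfying Assumption 1 that have, at every step, mislabel rate at most $\varepsilon$ and $\Sigma_l\preceq\kappa\bar\Sigma$ for all $l$. Then
$$\eta\le\max_k\psi(\mathbf w_k)\le1+6\tau\log(eM^{2/3}/\tau).\tag{17}$$
If Assumption 2 holds, $M\ge4$, and $\kappa\ge2$, the supremum of $\eta$ over these disturbances is at least $1+\frac{\tau}{32}\log(eM^{2/3}/\tau)$.

*Proof.* Correct labels contribute at most $\mathbb E[r_J^2]=1$ to (11). Mislabels with $|r_{J^{\mathrm m}}|\le L\sigma_{J^{\mathrm m}}$ contribute at most $L^2\kappa\varepsilon$, and (12) bounds the rest. Take $L^2=6\log(M^{2/3}/\tau)$, which is zero when $\varepsilon\kappa\ge M^{2/3}$. The total is at most $1+L^2\tau+4\tau$, which gives (17).

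For the lower bound, use Section III-B with $N=\lfloor M/2\rfloor-1$, $\omega=\tau/16$, and $a^2=1/(2+\omega)$. Since $2N\ge M/4$ and $M^{-2/3}\le a^2\le1/2$, solving (6) gives
$$c^2=2(1-a^2)\log(2Na/\omega)\ge\log(4M^{2/3}/\tau).$$
Add the calm component with $\lambda=(1+\omega)/\kappa$, which is less than one because $\omega\le\kappa/16$. All component variances are at most one and $\bar\Sigma\ge1/\kappa$, so $\Sigma_l\le\kappa\bar\Sigma$. By (9), the mislabel rate has upper limit at most $\omega/\kappa<\varepsilon$, and $\psi-1$ has lower limit at least $\omega c^2/2$. Proposition 1(b) completes the proof. ∎

## IV. Running the Synthesized Policy Without Redesign

Proposition 1 changes the feedforward to suit the MAP label. The runtime scheme of [1] instead keeps all coefficients of (3), including $\mu_{\mathbf x_k}$, and substitutes $J^{\mathrm m}_k$ for $J_k$. Let $\mathbf x^{\mathrm m}_T$ be the resulting terminal state. The optima covered by [1, Prop. 1] have label-independent gains, since the component weight cancels from the stationarity conditions in its proof.

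**Proposition 6.** Under Assumption 1, an oracle policy with label-independent gains and terminal covariance $\Sigma^f$ satisfies $\operatorname{Cov}(\mathbf x^{\mathrm m}_T)\preceq M\Sigma^f$. For $M\ge3$, no factor below $M-1$ is valid in general, even for $n=T=2$ and the optimal oracle policy.

*Proof.* The joint density of $(J^{\mathrm m},\mathbf w)$ at $(j,w)$ is $\mathbf 1_{\mathcal C_j}(w)\sum_lf_l(w)\le Mf_j(w)$. Taking second moments about $(\mathbb E[\mathbf w_k],0)$ bounds the joint covariance of $(\mathbf w_k,\tilde v_k(J^{\mathrm m}_k))$ by $M\Gamma_k$. The upper bound follows from (4) and the equality case of (5).

For the lower bound, modify Section III-B by using $M-2$ narrow components and centering all of them, and the calm component, at $c=1-a^2$. Then $\mu_J$ takes two values, according to whether $J$ is wide. The true label is wide with probability $\rho:=\lambda/(1+(M-2)\beta)$. The probability that the MAP label is wide tends to $\lambda$ as $\delta\to0$. Thus
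$$\frac{\operatorname{Var}(\mu_{J^{\mathrm m}})}{\operatorname{Var}(\mu_J)}\to\frac{\lambda(1-\lambda)}{\rho(1-\rho)}.\tag{18}$$
Letting $\lambda\to0$ and $a\to1$, so that $\beta\to1$, makes this ratio approach $M-1$. Translate the mixture to have mean zero.

Take $A_k=G_k=Q_k=I_2$, $R_k=1$, $x_{d,k}=0$, $B_0=[0\ \ 1]^\top$, and $B_1=[1\ \ 0]^\top$. This system satisfies the assumptions of [1]. Let $\mathbf x_0$ and $\mathbf w_0$ have law $\mathcal N(0,sI/2)$. Let the first coordinate of $\mathbf w_1$ be the mixture above, and the second an independent standard Gaussian. For $t>1$, prescribe
$$\mu^f=0,\qquad \Sigma^f=\operatorname{diag}\big(\bar\Sigma+t^2(s+\operatorname{Var}(\mu_J)),\ s+1\big).$$

Every feasible oracle policy has $\mathbb E\|\mathbf x_1\|^2=2s$, so only the input energy can vary. With $Y:=[\mathbf x_1]_1+\mu_J$, feasibility also requires $\|Y+\mathbf u_1\|_{L^2}=t\|Y\|_{L^2}$. By the triangle inequality and its equality case, the feasible choice $\mathbf u_0=0$, $\mathbf u_1=(t-1)Y$ is the unique optimum.

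Under the MAP label, the first terminal coordinate is $t[\mathbf x_1]_1+[\mathbf w_1]_1+(t-1)\mu_{J^{\mathrm m}}$. As $t\to\infty$ and then $s\to0$, its variance divided by $\Sigma^f_{11}$ tends to the left side of (18). ∎

These losses come from the particular rule (1). Sampling the label from its posterior, an option mentioned in [1], reproduces the law of $(J,\mathbf w)$. A deterministic rule with the same weights and conditional means also exists, by the purification theorem of [13]. Following the duality used for power diagrams in [14], we construct one that has the form (1) with different parameters.

Let $\phi(w):=[1\ \ w^\top]^\top$. For $\theta_l\in\mathbb R^{p+1}$ with $\theta_1=0$, consider the convex program
$$\underset{\theta}{\mathrm{min.}}\quad \Phi(\theta):=\mathbb E\Big[\max_l\big(\theta_l^\top\phi(\mathbf w)-l\|\mathbf w\|^2\big)\Big]-\sum_l\alpha_l\theta_l^\top\phi(\mu_l).\tag{19}$$

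**Proposition 7.** For every GMM, (19) has a minimizer $\theta^\star$, and the label
$$J^\star:=\arg\max_l\big(\theta_l^{\star\top}\phi(\mathbf w)-l\|\mathbf w\|^2\big)\tag{20}$$
satisfies $\mathbb P(J^\star=l)=\alpha_l$ and $\mathbb E[\mathbf w\mid J^\star=l]=\mu_l$. Under Assumption 1, any oracle policy run with $J^\star_k$ in place of $J_k$ retains its state and input means, covariances, and cost.

*Proof.* Let $\Phi_0(\theta):=\mathbb E[\max_l\theta_l^\top\phi(\mathbf w)-\theta_J^\top\phi(\mathbf w)]$, so that $\Phi\ge\Phi_0-M\,\mathbb E\|\mathbf w\|^2$. Every label has positive posterior probability at every $w$. Hence $\Phi_0(\theta)>0$ unless the affine functions $\theta_l^\top\phi$ all coincide, that is, unless $\theta=0$. Since $\Phi_0$ is continuous and positively homogeneous, $\Phi$ is coercive and has a minimizer.

For any $\theta$, ties in (19) lie in zero sets of nonzero quadratic polynomials and have probability zero. Dominated convergence therefore gives
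$$0=\nabla_{\theta_l}\Phi(\theta^\star)=\mathbb E[\phi(\mathbf w)\mathbf 1\{J^\star=l\}]-\alpha_l\phi(\mu_l),\qquad l\ge2.$$
The identity for $l=1$ follows by subtraction from $\mathbb E[\phi(\mathbf w)]=\sum_l\alpha_l\phi(\mu_l)$.

The state $\mathbf x_k$ is independent of the current label and disturbance. The first and second moment recursions of (2) and (3) thus involve their joint law only through $\mathbb E[\mathbf w_k\mathbf w_k^\top]$ and the moments just matched. Induction on $k$ finishes the proof. ∎

Completing squares shows that (20) is the MAP rule of a surrogate GMM with covariances $I/(2l)$. The program (19) is solved offline and does not involve the system.

## V. Numerical Example

We use the 2D double integrator of [1, Sec. V], for which $G=I_4$. The values below are evaluated from the formulas above, without simulation.

The disturbance in [1] has $M=3$, equal component covariances, and a reported mislabel rate of $1.59\times10^{-4}$. With $\kappa=1$, the bound (17) is approximately $1.01$. For that disturbance, the policy of Proposition 1 loses at most about $1\%$ in covariance and cost, for every attainable target and every horizon.

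Now drive one velocity coordinate by the mixture behind (10), with $N=16$ and no calm component, and drive the other coordinates by independent Gaussians. Then $M=33$, $a^2=e/16$, $c\approx1.578$, and $\beta=1/(4e)$. Oracle policies can bring the terminal variance of that velocity arbitrarily close to $\bar\Sigma\approx0.380$. No hard-label policy can bring it below $\Sigma^{\mathrm m}\approx2.239$, and $\eta=16/e\approx5.89$.

The rule (20) recovers the oracle value. Even the sign of the scalar disturbance is a better label than (1), since it leaves an unexplained variance of only $\operatorname{Var}(\mathbf w)-(\mathbb E|\mathbf w|)^2<0.335$.

## VI. Conclusion

Under Assumptions 1 and 2, replacing the true disturbance label by its MAP estimate inflates attainable terminal covariances by a worst-case factor asymptotic to $(2M)^{2/3}/e$. No controller that sees the current disturbance only through that estimate improves on this factor, and a redesigned affine policy attains it. Proposition 6 shows that omitting the redesign can make the loss linear in $M$, while Proposition 7 removes the loss by changing the assignment rule. The exact value of $\eta^\star(M)$ at fixed $M$ remains open.
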